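\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bX}{{\mathbf X}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RM}{{\rm RM}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Reed--Muller codes and explicit multilevel polarization\\ for $q$-ary channels, $q=p^r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We consider discrete memoryless channels whose input alphabet is an abelian group of
prime-power order $q=p^r$. We prove that if the rows of Ar{\i}kan's matrix
$H_2^{\otimes n}$ are decoded in order of their Hamming weight, then the virtual channels
polarize to a chain of at most $r+1$ configurations. The chain, the proportions of its
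members, and their positions are given by a single-letter formula. The underlying result
determines the equivocation of Reed--Muller codes over such groups on symmetric channels.
It implies that Reed--Muller codes over $\ZZ_q$ achieve the capacity of group codes on every
symmetric channel. For $q=2^r$ their block error probability at length $N$ is
$O(\exp(-N^\alpha))$ for every $\alpha<1/2$. We also obtain one explicit sequence of lattices
that attains the Poltyrev limit for every memoryless additive noise with a density and a finite
moment of some positive order. We do not give efficient decoders.
\end{abstract}

\section{Introduction}
Polar codes \cite{ari} are built from the Kronecker powers of the matrix
$H_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Suppose that $N=2^n$ symbols
are encoded by $H_2^{\otimes n}$, sent over a memoryless channel, and estimated one after
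another. If the alphabet has prime size, almost every symbol is then either nearly determined
or nearly undisclosed \cite{ari,sas}. Park and Barg \cite{pb} showed that for $q=2^r$ and
addition modulo $q$ there are $r+1$ limiting configurations: the receiver learns the $r-k$
rightmost bits of the symbol and nothing about the other $k$. Over a general abelian group $G$
it learns a coset of some subgroup \cite{sah,nt}. These subgroups need not form a chain, as
the case $G=\ZZ_2^r$ shows \cite{at}.

These theorems leave two matters unsettled. First, they do not say which configurations a given
channel produces, how often, or at which indices. Finding the levels and their proportions was
posed as a problem by Nasser \cite[Sec.~9.2.1]{nas}, \cite{nas2}, and it has been solved for
channels of erasure type \cite{sak}. Second, the resulting codes are generally not subgroups of
$G^N$, because the data occupy sets of coset representatives. The largest rate that subgroups can
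attain on a symmetric channel, called the group capacity, was found by Como and Fagnani
\cite{cf} by random coding.

In this paper we keep the matrix and change the order of decoding. The rows are taken from the
lightest to the heaviest, as Abbe and Ye \cite{ay} did for binary channels. For this order, and
for every abelian group of prime-power order, the first question has a complete answer. Let $X$ be
a uniform channel input and $Y$ the output. The symbol with index $i\approx tN$ is learned
precisely modulo the subgroup $K$ that maximizes
\[
   H(X\,|\,Y,X+K)-t\log|K| ,
\]
provided that $t$ avoids finitely many values (Theorem~\ref{thm:pol}). The maximizers are nested.
Thus the ordered pattern found in \cite{pb} for cyclic groups appears here for all abelian
$p$-groups. The result concerns the new order only, and it does not give the proportions in
Ar{\i}kan's order.

The heavy rows generate a Reed--Muller (RM) code over $G$. For $G=\ZZ_{2^r}$ these are the codes
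of Davis and Jedwab \cite{dj}. Theorem~\ref{thm:main} gives their equivocation on every
symmetric channel and at every rate. It follows that RM codes over $\ZZ_{p^r}$ achieve the
group capacity. In particular, they achieve the Shannon capacity of $p^r$-PSK in Gaussian noise.
A variant of the construction achieves the group capacity of $\ZZ_q$ for every $q$.

By letting $r$ grow we obtain explicit lattices that reach the Poltyrev limit \cite{pol}
simultaneously for all memoryless noises with a density and some finite moment. The limit for general
noise is known to be reached by random lattices \cite{loe}, while polar lattices \cite{lylw} are
designed for a given noise.

The closest earlier work concerns RM codes over fields. Binary RM codes achieve capacity on
erasure channels \cite{kud} and on all binary symmetric-output channels, under bit error \cite{rp} and block
error \cite{as}. Generalized RM codes are treated in \cite{rp2}, and under block error in the
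recent paper \cite{yet}. We claim no novelty for these cases. From \cite{rp,as,as2,pr} we take the
idea of combining estimates of one symbol that come from many weakly overlapping projections
of the code. Lemma~\ref{lem:boost} is a multiplicative form of it.

The ring case does not follow by applying the field results to one bit plane after another. For
instance, let the channel add $0$ or $1$ with equal probability to an input in $\ZZ_4$. The least
significant bit, taken alone, sees a channel of capacity zero. Nevertheless, quaternary RM codes attain
the full capacity of one bit.

The next section states and proves the main results and estimates the error probability.
Sect.~\ref{sect:ex} treats ordered channels, composite alphabets, and lattices.

\section{Polarization in the Reed--Muller order}
Let $G$ be an abelian group of order $q$. Unless we say otherwise, $q=p^r$ with $p$ prime. Let
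$W:G\to\cY$ be a discrete memoryless channel (DMC) with finite $\cY$, and let $I(W)$ be its
symmetric capacity. Logarithms are binary.

We label the $N=2^n$ coordinates by the points $z$ of $\Omega=\{0,1\}^n$ so that the rows of
$H_2^{\otimes n}$ are the monomials $z^S=\prod_{j\in S}z_j$, $S\subset[n]$. The row $z^S$ has weight
$2^{n-|S|}$. List the sets as $S_1,\dots,S_N$ with $|S_1|\ge\dots\ge|S_N|$, breaking ties
arbitrarily, and put
\begin{equation}\label{eq:enc}
   X_z=\sum_{i=1}^N U_i\,z^{S_i},\qquad z\in\Omega .
\end{equation}
This transformation is invertible over the integers. Let the $U_i$ be independent and uniform on
$G$, and let $\bY$ be the output of $W^N$ on the input $\bX=(X_z)$. The $i$th virtual channel is
$U_i\to(\bY,U_1^{i-1})$.

\subsection{Notation}
Let $(X,Y)$ be one use of $W$ with uniform input. For a subgroup $K\subset G$ put
\[
  H_K=H(X|Y,X+K),\qquad I_K=\log|K|-H_K .
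\]
Thus $I_K=I(X;Y|X+K)$. This quantity is nondecreasing in $K$, and $I_G=I(W)$. We write $\bX+K$
for the word of cosets $(X_z+K)$.

Call $W$ {\em symmetric} if $G$ acts on $\cY$ and $W(g\cdot y|x+g)=W(y|x)$ for all $g,x,y$. The
output on a word $c$ can then be written as $c\cdot\Xi$, where the noise symbols $\Xi_z$ are
independent with law $W(\cdot|0)$. The restriction of a symmetric channel to the inputs in $K$ is
symmetric and has capacity $I_K$.

A {\em group code} is a subgroup $C\subset G^\Omega$. Its projection on $A\subset\Omega$ is
denoted by $C_A$, and
\[
    R_K=N^{-1}\log|C\cap K^\Omega| .
\]
Let $\bX$ be uniform on $C$ and let $W$ be symmetric. A receiver who knows $\bX+K$ can remove a
known codeword by the group action. It is then left with the code $C\cap K^\Omega$ on the channel
restricted to $K$. We use this reduction repeatedly. It gives $I(\bX;\bY|\bX+K)\le NI_K$, and so
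\begin{equation}\label{eq:lower}
   H(\bX|\bY)\ge H(\bX|\bY,\bX+K)\ge N(R_K-I_K).
\end{equation}

Given subgroups $L_0\supset L_1\supset\dots\supset L_n$ of $G$, define the {\em RM code}
\[
   C=\Big\{\sum_S u_Sz^S:\ u_S\in L_{|S|}\Big\}.
\]
If $L_0=\dots=L_d=G$ and the other subgroups are zero, we write $C=\RM_G(d)$. The subcode
$C\cap K^\Omega$ is the RM code with subgroups $L_d\cap K$. The substitutions $z_j\mapsto1-z_j$
preserve $C$. Hence $C$ is {\em transitive}, that is, invariant under a transitive group of
permutations of $\Omega$.

\subsection{Channel polarization}
For $0\le t\le 1$ let $f_t(K)=H_K-t\log|K|$. The following lemma is an instance of the standard
Harder--Narasimhan (or principal partition) argument.

\begin{lemma}\label{lem:chain}
There are numbers $0=t_0<\dots<t_J=1$ and subgroups $K_1\supsetneq\dots\supsetneq K_J$ such that
for $t\in[t_{j-1},t_j]$ and every subgroup $L\ne K_j$
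\[
    f_t(K_j)-f_t(L)\ge\min(t-t_{j-1},\,t_j-t).
\]
Moreover, $\sum_j(t_j-t_{j-1})\log|G/K_j|=I(W)$.
\end{lemma}
\begin{IEEEproof}
The function $\max_Kf_t(K)$ is convex and piecewise linear in $t$. Let the $t_j$ be the endpoints of its
pieces, and let $K_j$ attain the maximum on the $j$th piece. We have $H_K=H(X|Y)-H(X+K|Y)$.
Submodularity of entropy therefore gives
\[
  f_t(K+L)+f_t(K\cap L)\ge f_t(K)+f_t(L).
\]
Take $K=K_j$, and compare $K$ with $K+L$ at $t_{j-1}$ and with $K\cap L$ at $t_j$. We obtain
\begin{multline*}
  f_t(K)-f_t(L)\ge(t-t_{j-1})\log|(K+L)/K|\\+(t_j-t)\log|K/(K\cap L)| .
\end{multline*}
This proves the inequality. For $t=t_j$ and $L=K_{j+1}$ the left side vanishes, so
$K_{j+1}\subset K_j$. Finally, the maximum falls from $H(X|Y)$ at $t=0$ to $0$ at $t=1$, and its
slopes are $-\log|K_j|$.
\end{IEEEproof}

\vspace*{.05in}
In what follows $\delta>0$ is fixed. A quantity is called {\em negligible} if it is at most
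$\exp(-2^{\kappa n^{1/4}})$ for all $n\ge n_0$, where $\kappa>0$ and $n_0$ depend only on $G$ and
$\delta$. It stays negligible when multiplied by a fixed power of $N$.

\begin{theorem}\label{thm:pol}
{\sl Let $G$ be an abelian $p$-group, let $W$ be any DMC with input $G$, and let $t_j,K_j$ be as in
Lemma~\ref{lem:chain}. For every index $i$ with $t_{j-1}+\delta\le i/N\le t_j-\delta$, both
\[
  H(U_i+K_j\,|\,\bY,U_1^{i-1})\quad\text{and}\quad I(U_i;\bY,U_1^{i-1}\,|\,U_i+K_j)
\]
are negligible. Consequently, the configuration $K_j$ occurs in limiting proportion
$t_j-t_{j-1}$, and every other configuration in proportion zero.}
\end{theorem}

\vspace*{.05in}
We derive this from the fact that the bound \eqref{eq:lower} is tight for RM codes.

\begin{theorem}\label{thm:main}
{\sl Let $G$ be an abelian $p$-group, let $W$ be symmetric, and let $\bX$ be uniform on an RM code
over $G$.

(a) For $n\ge n_0(G,\delta)$,
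\[
   0\le N^{-1}H(\bX|\bY)-\max_K(R_K-I_K)\le\delta .
\]

Suppose further that a subgroup $K$ satisfies
\begin{equation}\label{eq:margin}
   R_K-I_K\ge R_L-I_L+\delta\quad\text{for all subgroups }L\ne K .
\end{equation}

(b) The word $\bX+K$ can be recovered from $\bY$ with negligible error probability, whichever
codeword is sent.

(c) The difference $NI_K-I(\bX;\bY|\bX+K)$ is negligible.}
\end{theorem}

\vspace*{.05in}
Under \eqref{eq:margin}, parts (b) and (c) show that the unnormalized equivocation $H(\bX|\bY)$
exceeds $N(R_K-I_K)$ by a negligible amount. Theorem~\ref{thm:main} is proved in
Sect.~\ref{sect:proof}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pol}]
Write $K=K_j$. Suppose that $S_1,\dots,S_m$ are exactly the sets of size greater than some $d$, and
that $t=m/N$ lies in $[t_{j-1}+\delta/2,\,t_j-\delta/2]$. For $C=\RM_G(d)$ we have
$R_L-I_L=f_t(L)$. By Lemma~\ref{lem:chain}, condition \eqref{eq:margin} holds with $\delta/2$.

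The channel $\widetilde W(y,a|x)=W(y|x+a)/q$ is symmetric and has the same numbers $I_L$ as $W$.
Let $\bX$ be given by \eqref{eq:enc}, let $\mathbf c$ be an independent uniform word of $C$, and put
$\mathbf a=\bX-\mathbf c$. Then $(\bY,\mathbf a)$ is the output of $\widetilde W^N$ on the input $\mathbf c$.
The word $\mathbf a$ determines $U_1^m$, and given $U_1^m$ it is independent of $(\bX,\bY)$.

By Theorem~\ref{thm:main}(b), the word $\bX+K$ can be recovered from $(\bY,U_1^m)$ with negligible
error. It determines all the cosets $U_i+K$. The negligible quantity in
Theorem~\ref{thm:main}(c) equals
\begin{multline*}
 NI_K-(N-m)\log|K|+H(\bX|\bY,U_1^m,\bX+K)\\
  =\sum_{i\le m}\big(\log|K|-H(U_i|\bY,U_1^{i-1},\bX+K)\big).
\end{multline*}
The $i$th term of this sum is at least $I(U_i;\bY,U_1^{i-1}|U_i+K)$.

At most $N/\sqrt n$ sets have any given size. So for large $n$, every index $i$ in the stated range
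satisfies $m'<i\le m''$ for two admissible values of $m$. Use $m'$ and Fano's inequality for the
first claim, and $m''$ for the second.
\end{IEEEproof}

\subsection{Transmission with Reed--Muller codes}
Theorem~\ref{thm:pol} gives a version of the scheme of \cite{pb} whose index sets are intervals.
At an index in the $j$th range, the data symbol is the coset $U_i+K_j$. The position of $U_i$ in this
coset is frozen at random, and so are all the symbols outside the $J$ ranges. Successive decoding
then has negligible average error probability. The rate is at least $I(W)-2J\delta\log q-o(1)$.
The fast recursion of \cite{ari} for the likelihoods is not available in this order.

For group codes we take $K=0$ in Theorem~\ref{thm:main}(b). An RM code is thus reliable on every
symmetric channel such that
\begin{equation}\label{eq:region}
   R_L\le I_L-\delta\quad\text{for all subgroups }L\ne0 .
\end{equation}
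Let $G_k$ denote the subgroup of order $p^k$ in $\ZZ_{p^r}$.

\begin{corollary}\label{cor:cap}
{\sl Let $W$ be a symmetric channel with input $G=\ZZ_{p^r}$, and let
\[
    R<C_{\rm gr}(W):=\min_{1\le k\le r}\ \frac rk\,I_{G_k}.
\]
Then the codes $\RM_G(d)$ of rate at most $R$ have vanishing block error probability as
$n\to\infty$.}
\end{corollary}
\begin{IEEEproof}
For these codes $R_{G_k}\le kR/r$, so \eqref{eq:region} holds with $\delta=(C_{\rm gr}-R)/r$.
\end{IEEEproof}

\vspace*{.05in}
The number $C_{\rm gr}$ is the group capacity \cite{cf}. Indeed, every subgroup $C$ of $G^N$
satisfies $|C\cap G_k^N|\ge|C|^{k/r}$, so by \eqref{eq:lower} no group code is reliable at a higher rate.

\subsection{Proof of Theorem \ref{thm:main}}\label{sect:proof}
We first show that a code which carries noticeably less than $NI(W)$ bits of information must
reveal a nontrivial quotient of its codeword. This requires that the code nearly split into
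short pieces, and we verify that RM codes do. The same splitting then controls the part of the
codeword that is not revealed.

\vspace*{.05in}
\subsubsection{Bhattacharyya parameters}
In this step and the next, $G$ is any finite abelian group and $W$ is symmetric. Let $\bX$ be uniform
on a transitive group code $C$. For now assume that $X_z$ takes all values in $G$.

For $z\in A\subset\Omega$, let $V_{z,A}$ be the channel $X_z\to\bY_{A\setminus z}$. For $c\in C$ we have
\begin{equation}\label{eq:cov}
    V_{z,A}(c\cdot y\,|\,u+c_z)=V_{z,A}(y|u).
\end{equation}
Hence the parameter
\[
   Z_v(z,A)=\sum_y\sqrt{V_{z,A}(y|u)V_{z,A}(y|u+v)}
\]
does not depend on $u$. By transitivity, $Z_v(z,\Omega)$ does not depend on $z$.

The event that $X_z+v$ is at least as likely as $X_z$ under $V_{z,\Omega}$ has probability at most
$Z_v(z,\Omega)$. By \eqref{eq:cov}, this event depends only on the noise. Symbolwise
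maximum-likelihood decoding therefore gives the following fact.

\vspace*{.03in}
$(\ast)$ If $Z_v(z,\Omega)\le\beta$ for all $v\notin K$, then $\bX+K$ can be recovered with error
probability at most $Nq\beta$ for every codeword.
\vspace*{.03in}

We also have $H(\bY_A)\ge\sum_{z\in A}H(Y_z|\bY_{A\setminus z})$ and
$I(Y_z;\bY_{A\setminus z})\le I(V_{z,A})$. Together these give
\begin{equation}\label{eq:area}
   I(\bX_A;\bY_A)\ge\sum_{z\in A}\big(I(W)-I(V_{z,A})\big).
\end{equation}

\begin{lemma}\label{lem:boost}
Let $A$ be a random set containing $z$, with $P(z'\in A)\le\eps$ for every $z'\ne z$. Then
\[
   Z_v(z,\Omega)\le\exp\big(-\eps^{-1}\,\EE[1-Z_v(z,A)]\big).
\]
\end{lemma}
\begin{IEEEproof}
We use Finner's inequality \cite{fin}. It states that if $g_A\ge0$ are functions of independent
variables, and the weights $w_A\ge0$ of the functions that involve any one variable add up to at
most $1$, then $\EE\prod g_A^{w_A}\le\prod(\EE g_A)^{w_A}$.

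For each possible value of $A$ put $w_A=P(A)/\eps$ and
\[
  g_A(y)=\sqrt{V_{z,A}(y|v)/V_{z,A}(y|0)} .
\]
Define $g_A'$ with $0$ and $v$ interchanged. Both functions are set to zero when the denominator
vanishes. If $V_{z,\Omega}(y|0)V_{z,\Omega}(y|v)>0$, then $g_A(y)g'_A(y)=1$ for all $A$. By the
Cauchy--Schwarz inequality,
\[
 Z_v(z,\Omega)^2\le\EE\Big[\prod g_A^{w_A}\Big|X_z=0\Big]\;
     \EE\Big[\prod (g'_A)^{w_A}\Big|X_z=v\Big].
\]
By \eqref{eq:cov}, all the functions $g_A,g_A'$ are invariant under the codewords with $c_z=0$. In
each expectation we may therefore fix the transmitted codeword, which makes the outputs
independent. Each $g_A$ in the first expectation, and each $g_A'$ in the second, has mean $Z_v(z,A)$.
Finner's inequality bounds both factors by $\prod Z_v(z,A)^{w_A}$. It remains to use $Z\le e^{Z-1}$.
\end{IEEEproof}

\vspace*{.05in}
The next lemma rests on the triangle-inequality argument that \cite{pb} uses to order the
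parameters $Z_v$.

\begin{lemma}\label{lem:gen}
If the elements $v$ with $1-Z_v(z,A)<\gamma$ generate $G$, then $I(V_{z,A})\le5q^2\sqrt\gamma$.
\end{lemma}
\begin{IEEEproof}
Write $V_u=V_{z,A}(\cdot|u)$, and let $\bar V$ be the average of the $V_u$. For each generator $v$ we
have $\|\sqrt{V_u}-\sqrt{V_{u+v}}\|_2\le\sqrt{2\gamma}$. Every element of $G$ is a sum of fewer than
$q$ generators. Hence $\|V_u-V_{u'}\|_1\le2q\sqrt{2\gamma}$ for all $u,u'$. Since
$|V_u-\bar V|\le q\bar V$,
\[
  D(V_u\|\bar V)\le\log e\sum_y\frac{(V_u-\bar V)^2}{\bar V}\le 2q^2\sqrt{2\gamma}\,\log e .
\]
Now average over $u$.
\end{IEEEproof}

\vspace*{.05in}
\subsubsection{Descent to a subgroup}
Call a group code $C$ {\em $(\eps,\eta)$-split} if there is a random partition of $\Omega$ with two
properties. Any two distinct points share a part with probability at most $\eps$. For every
realization and every subgroup $K$, the parts $A$ satisfy
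\[
   \sum_A\log|(C\cap K^\Omega)_A|\le N(R_K+\eta).
\]

\begin{proposition}\label{prop:descent}
{\sl Let $G$ be any abelian group of order $q$ with $s$ subgroups. Let $W$ be symmetric, let $C$ be
transitive and $(\eps,\eta)$-split, and let $\tau>0$. Then there is a subgroup $K$ such that
\begin{equation}\label{eq:stop}
   I(\bX;\bY|\bX+K)\ge N(I_K-\eta-\tau)
\end{equation}
and, for every codeword, $\bX+K$ can be recovered with error probability at most $Nq^2\beta$, where
\[
    \beta=\exp\big(-\tau^3/(200\,s\,q^5\eps)\big).
\]
If $R_L<I_L-\eta-\tau$ for all $L\ne0$, then $K=0$.}
\end{proposition}
\begin{IEEEproof}
Suppose that \eqref{eq:stop} fails for $K=G$. We claim that for some proper subgroup $K$, the
word $\bX+K$ can be recovered with error probability at most $Nq\beta$. This is trivial if $X_z$
ranges over a proper subgroup, so assume that it ranges over $G$.

The code $\prod_AC_A$ is a union of at most $2^{\eta N}$ cosets of $C$. Revealing the coset shows that
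\[
  \sum_AI(\bX_A;\bY_A)\le I(\bX;\bY)+\eta N<N(I(W)-\tau).
\]
By \eqref{eq:area}, there is a point $z$ whose part $A$ satisfies $\EE I(V_{z,A})\ge\tau$. Thus
$I(V_{z,A})>\tau/2$ with probability at least $\tau/(2\log q)$.

Put $\gamma=\tau^2/(100q^4)$. On the event just described, Lemma~\ref{lem:gen} shows that the
elements with $1-Z_v(z,A)<\gamma$ generate a proper subgroup. Some fixed proper subgroup $K$
arises in this way with probability at least $\tau/(2sq)$. For all $v\notin K$ we then have
\[
  \EE[1-Z_v(z,A)]\ge\gamma\tau/(2sq).
\]
Lemma~\ref{lem:boost} gives $Z_v(z,\Omega)\le\beta$, and the claim follows from $(\ast)$.

Now pass to the code $C\cap K^\Omega$ over the group $K$, and repeat until \eqref{eq:stop} holds. It
holds for $K=0$, so there are at most $\log q$ steps. The last assertion follows because the left
side of \eqref{eq:stop} is at most $NR_K$.
\end{IEEEproof}

\vspace*{.05in}
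\subsubsection{Splitting of RM codes}
Let $q=p^r$ again. RM codes over $G$ are in general not invariant under the affine group of
$\FF_2^n$, which the binary proofs use. We rely instead on the observation, familiar from
\cite{smo}, that multiplication by a polynomial of degree $o(\sqrt n)$ changes the rate very little.

Put $L_d=L_0$ for $d<0$ and $L_d=0$ for $d>n$. Given $D$, let $C^+$ and $C^-$ be the RM codes with
subgroups $L_{d-D}$ and $L_{d+D}$ respectively. Since $\binom nd\le N/\sqrt n$, a telescoping sum
shows that each $R_K$ changes by at most $D\log q/\sqrt n$ when $C$ is replaced by $C^\pm$.

\begin{lemma}\label{lem:split}
Let $k,\ell\ge1$ and $D=k\ell rp$. There is a random partition of $\Omega$ with the following
properties.

(i) For $m<2^\ell$, any $m$ given points other than $z$ all lie in the part of $z$ with probability
$p^{-km}$.

(ii) For every part $A$ and every RM code $C$ over $G$, we have $1_AC\subset C^+$ and
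$1_AC^-\subset C$.

In particular, $C$ is $(p^{-k},D\log q/\sqrt n)$-split.
\end{lemma}
\begin{IEEEproof}
Take $k$ independent uniformly random multilinear polynomials of degree at most $\ell$ over
$\FF_p$. Partition $\Omega$ according to their joint value.

Let $B\subset\Omega$ be nonempty with $|B|\le2^\ell$. Repeatedly choose a coordinate that is not
constant on the remaining points, and keep the points with its less frequent value. One point is left
after at most $\ell$ steps. So some polynomial of degree at most $\ell$ is nonzero at exactly one
point of $B$. Hence no linear relation among the evaluations has support $B$. The values at any
$2^\ell$ points are therefore independent and uniform, which proves (i).

For (ii) it suffices to show that $1_A$ agrees modulo $p^r$ with an integer polynomial of degree at
most $D$. Let $\phi:\ZZ\to\ZZ$ be the indicator of a residue class modulo $p$. Let $\sigma$ be the
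shift operator and $\Delta=\sigma-1$. We have $\Delta^p=\sigma^p-1+pQ(\sigma)$ for an integer
polynomial $Q$, and $\sigma^p=1$ on $p$-periodic functions. Thus $\Delta^{rp}\phi\equiv0\pmod{p^r}$.
By Newton's formula, for $b\ge0$
\[
   \phi(b)\equiv\sum_{j<rp}\Delta^j\phi(0)\binom bj\pmod{p^r}.
\]
Substitute $b=\sum_{|S|\le\ell}a_Sz^S$ with $a_S\in\{0,\dots,p-1\}$. On $\Omega$, the number
$\binom bj$ is the coefficient of $\xi^j$ in $\prod_S(1+z^S\xi)^{a_S}$. This is an integer polynomial
in $z$ of degree at most $j\ell$. Finally, $1_A$ is a product of $k$ functions of the form $\phi(b)$.

For the last assertion, apply (ii) to the RM code $C\cap K^\Omega$. It shows that the product of the
projections of this code lies in $C^+\cap K^\Omega$.
\end{IEEEproof}

\vspace*{.05in}
\subsubsection{Proof of Parts (a) and (b)}
Take $k=2\ell$, where $\ell$ is the largest integer for which $D\log q/\sqrt n\le\delta/4$. Then $\ell$
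is of order $n^{1/4}$, and $\eps=p^{-k}\le4^{-\ell}$. Apply Proposition~\ref{prop:descent} with
$\eta=\tau=\delta/4$. We obtain a subgroup $K'$ such that $\bX+K'$ can be recovered with negligible
error. By \eqref{eq:stop} and Fano's inequality, for large $n$
\begin{equation}\label{eq:upper}
   H(\bX|\bY)\le N(R_{K'}-I_{K'}+\delta/2)+1 .
\end{equation}
Together with \eqref{eq:lower}, this proves (a). Under \eqref{eq:margin} it forces $K'=K$, which
proves (b).

\vspace*{.05in}
\subsubsection{Proof of Part (c)}
Passing to $C\cap K^\Omega$, we may assume that $K=G\ne0$. We keep $k,\ell,D,\eps$ as above. The code
$C^-$ satisfies \eqref{eq:margin} with $3\delta/4$. In particular, neither $C^-$ nor $C$ lies in
$L^\Omega$ for a proper subgroup $L$. Fix $z$, and let $A$ be its part in Lemma~\ref{lem:split}.

We begin with the code $C^-$. We claim that the elements $v$ with $Z_v(z,\Omega)\ge N^{-2}$
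generate $G$. Suppose that they generate a proper subgroup $L$. By $(\ast)$ and Fano's inequality,
$H(\bX+L|\bY)=O(1)$. Apply \eqref{eq:upper} to $C^-\cap L^\Omega$. For some $L'\subset L$ we get
\begin{align*}
   H(\bX|\bY)&\le N(R_{L'}-I_{L'}+\delta/2)+O(1)\\&\le N(R_G-I_G-\delta/4)+O(1).
\end{align*}
This contradicts \eqref{eq:lower} for large $n$, and the claim follows.

For each of these generators, Lemma~\ref{lem:boost} gives
$\EE[1-Z_v(z,A)]\le2\eps\ln N$, which tends to zero. Call $A$ {\em good} if $I(V_{z,A})\le1/8$ for the
code $C^-$. By Markov's inequality and Lemma~\ref{lem:gen}, $A$ is good with probability at least
$3/4$ for large $n$.

Fix a nontrivial character $\chi$ of $G$. For good $A$, Pinsker's inequality gives
$\EE|\EE[\chi(X_z)|\bY_{A\setminus z}]|^2\le1/4$. Call a function $g$ on $\cY^{A\setminus z}$
{\em covariant} if $g(c\cdot y)=\chi(c_z)g(y)$ for all $c\in C^-$. Such a function satisfies
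$g(\Xi)=\overline{\chi(X_z)}g(\bY)$. By the Cauchy--Schwarz inequality, for good $A$ and covariant $g$
\begin{equation}\label{eq:quarter}
    |\EE g(\Xi)|^2\le\tfrac14\,\EE|g(\Xi)|^2 .
\end{equation}

Now let $\bX$ be uniform on $C$. Put $\psi(y)=\EE[\chi(X_z)|\bY_{\Omega\setminus z}=y]$, with
$\psi=0$ on outputs of probability zero. By \eqref{eq:cov}, $\psi(c\cdot y)=\chi(c_z)\psi(y)$ for all
$c\in C$. Therefore
\[
    M_\chi:=\EE|\psi(\bY)|^2=\EE\psi(\Xi).
\]
Let $E_w$ be the operator that averages the argument at $w\in\Omega\setminus z$ with respect to
$W(\cdot|0)$. The Efron--Stein components
\[
  \psi_B=\prod_{w\in B}(1-E_w)\prod_{w\notin B}E_w\,\psi,\qquad B\subset\Omega\setminus z,
\]
are orthogonal under the law of $\Xi$. They satisfy $\psi_\emptyset=M_\chi$ and
$\sum_B\|\psi_B\|^2\le1$.

Let $A$ be good and let $T\cap A=\emptyset$. The function $\sum_{B\setminus A=T}\psi_B$ is obtained
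from $\psi$ by operators that act outside $A$. Since $1_AC^-\subset C$, it is covariant for each fixed
value of the arguments outside $A$. Its average over the arguments in $A$ is $\psi_T$. Hence
\eqref{eq:quarter} yields
\begin{equation}\label{eq:flow}
    \|\psi_T\|^2\le\tfrac14\sum_{B:\,B\setminus A=T}\|\psi_B\|^2 .
\end{equation}

Put $F(j)=\sum_{|B|\le j}\|\psi_B\|^2$ and $m=2^{\ell-1}$, so that $m^2\eps\le1/4$. Let
$j+m\le m^2$. If $|T|\le j$, then $A$ is good and misses $T$ with probability at least $1/2$. If
$|B|\ge j+m$, then Lemma~\ref{lem:split}(i), applied to $j+m$ points of $B$, gives
\[
   P(|B\setminus A|\le j)\le\binom{j+m}m\eps^m\le4^{-m}.
\]
Sum \eqref{eq:flow} over the admissible $T$ with $|T|\le j$ and average over $A$. We obtain
\[
    F(j)\le\tfrac12\big(F(j+m)+4^{-m}\big).
\]
Using this $m$ times, we find that $M_\chi^2=F(0)\le2^{1-m}$. Thus $M_\chi$ is negligible.

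Bounding divergence by chi-square and using Parseval's identity, we get
$I(V_{z,\Omega})\le\log e\sum_{\chi\ne1}M_\chi$. Part (c) now follows from \eqref{eq:area} with
$A=\Omega$. Theorem~\ref{thm:main} is proved. \hfill$\blacksquare$

\subsection{Error probability of decoding}
For $q=2^r$ the error bound can be improved to match the one proved for polar codes in \cite{pb}.

\begin{theorem}\label{thm:error}
{\sl Let $G$ be an abelian $2$-group. Fix a symmetric channel $W$, $\delta>0$, and $\alpha<1/2$. RM
codes over $G$ that satisfy \eqref{eq:region} have block error probability $O(\exp(-N^\alpha))$
under maximum-likelihood decoding.}
\end{theorem}
\begin{IEEEproof}
Let $d$ be the largest index with $L_d\ne0$. Applying \eqref{eq:region} to a subgroup of order $2$ in
$L_d$, we get $d\le n/2+O(\sqrt n)$. A nonzero codeword has Hamming weight at least
$2^{n-d}=N^{1/2-o(1)}$. Indeed, if $z^S$ is its monomial of largest degree, then it stays nonzero
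however the variables outside $S$ are fixed.

Let $B_G(w)$ be the number of words of weight at most $w$ in $\RM_G(d)$. We claim that
$B_G(w)=e^{o(w)}$ uniformly for $w\le N^{0.9}$. Bounds of this kind go back to \cite{klp}, and we give
a direct proof.

First let $G=\ZZ_2$ and $w\le N^{0.91}$, and identify $\Omega$ with $\FF_N$. By the Vandermonde
determinant, a word $c$ of weight at most $w$ is determined by the sums $\sum_zc_zz^j$, $0\le j<2w$.
As a polynomial in the bits of $z$, the power $z^j$ has degree at most the number of ones in the binary
expansion of $j$. So the $j$th sum vanishes unless $j$ has at least $n-d$ ones. By Hoeffding's
inequality, only $we^{-\Omega(n)}$ values $j<2w$ have this property. Each sum takes at most $N$
values, which proves the claim for $\ZZ_2$. If $G'$ has index $2$ in $G$, reduction modulo $G'$
gives $B_G(w)\le B_{\ZZ_2}(w)B_{G'}(2w)$. The claim for $G$ follows by induction.

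It suffices to exhibit a randomized decoder. The receiver marks each coordinate independently
with a small probability $\lambda$. It forms $\bY'$ by replacing the marked outputs with uniform
elements of $\cY$. The channel to $\bY'$ is symmetric, and for small $\lambda$ it satisfies
\eqref{eq:region} with $\delta/2$. By Theorem~\ref{thm:main}(b), it has a decoder that succeeds with
probability at least $1/2$ for every codeword.

Apply this decoder to all words within Hamming distance $N^{0.8}$ of $\bY'$. This gives a list of
$\exp(O(N^{0.8}\log N))$ codewords. By the bounded differences inequality \cite{mcd}, the distance
to a set of product measure at least $1/2$ exceeds $u$ with probability at most $2e^{-u^2/N}$. So the
list misses the transmitted word with probability at most $2\exp(-N^{0.6})$.

Now choose the word $c$ of the list that maximizes the product of $W(Y_z|c_z)$ over the marked
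$z$. Condition on the transmitted word and on $\bY'$. The coordinates are still marked independently,
each with probability at least $\lambda/|\cY|$, and the marked outputs have their original law. By
\eqref{eq:region}, $I_L>0$ for all $L\ne0$, so the rows of $W$ are distinct. The Bhattacharyya bound
shows that a list word at distance $w$ from the transmitted word is chosen with probability at most
$\theta^w$, where $\theta=\theta(W,\lambda)<1$. Hence the error probability is at most
\[
  2e^{-N^{0.6}}+e^{O(N^{0.8}\log N)}\theta^{N^{0.9}}
     +\sum_{2^{n-d}\le w\le N^{0.9}}B_G(w)\theta^w ,
\]
which is $O(\exp(-N^\alpha))$.
\end{IEEEproof}

\section{Ordered channels and other examples}\label{sect:ex}
Let $G=\ZZ_{2^r}$. In the notation of \cite{pb}, the subgroup $G_k$ consists of the symbols of ordered
weight at most $k$. The configuration $G_k$ means that the $k$ leftmost bits are noisy. Form the least
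concave majorant of the points $(k,H_{G_k})$, $0\le k\le r$, and let $s_k$ be its slope on $[k-1,k]$.
Theorem~\ref{thm:pol} says that bit $k$ is noisy in the first $(s_k-o(1))N$ virtual channels and clean in the
last $(1-s_k-o(1))N$.

The ordered erasure channel erases the $j$ leftmost bits with probability $\eps_j$. Here
$H_{G_k}=\sum_j\eps_j\min(j,k)$ is already concave. The configuration $G_k$ therefore has proportion
$\eps_k$.

On the ordered symmetric channel, the noise has ordered weight $j$ with probability $\eps_j$ and is
uniform given its weight. Put $F_k=\eps_0+\dots+\eps_k$ and let $h_2$ be the binary entropy
function. Then
\[
   H_{G_k}-H_{G_{k-1}}=1-F_k+F_k\,h_2(\eps_k/F_k).
\]
For $(\eps_0,\eps_1,\eps_2)=(0.5,0.4,0.1)$ these increments are $0.992$ and $0.469$. The capacities
$0,1,2$ then occur in proportions $0.469$, $0.523$, $0.008$. For $(0.8,0.05,0.15)$ the increments are
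$0.424$ and $0.610$. The majorant is now a single segment, and the proportions are $0.517$, $0$, $0.483$.

For $p^r$-PSK on the Gaussian channel, $C_{\rm gr}$ equals the Shannon capacity of the constellation
\cite{cf}. A fine quantizer that respects the rotations changes the numbers $I_K$ arbitrarily little.
By Corollary~\ref{cor:cap}, RM codes over $\ZZ_{p^r}$ achieve this capacity at every signal-to-noise
ratio.

\subsection{Composite alphabets}
Let $q$ be arbitrary. For each prime $p$ dividing $q$, take a copy $\Omega_p$ of $\{0,1\}^n$ and an RM
code $C_p$ over the $p$-component of $\ZZ_q$. Let $\Omega=\prod_p\Omega_p$. The associated {\em array
code} consists of the words of $\ZZ_q^\Omega$ whose $p$-component lies in $C_p$ along every line in the
direction $\Omega_p$, for every $p$.

\begin{proposition}
{\sl On a symmetric channel with input $\ZZ_q$, array codes achieve every rate below the group
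capacity.}
\end{proposition}
\begin{IEEEproof}
Take a reliable sequence of group codes. Write each as a direct sum of cyclic groups of prime-power
order, and let $\alpha_{p,j}$ be the number of summands of order $p^j$ divided by the length. Then
$\sum_j\alpha_{p,j}\le1$, and we may assume that the $\alpha_{p,j}$ converge. The subcode with symbols in
$K$ is the $|K|$-torsion subgroup, so $R_K$ is a linear function of the $\alpha_{p,j}$. By
\eqref{eq:lower}, $R_K\le I_K$ in the limit. If $I_K=0$ for the subgroup of order $p$, then all the
$\alpha_{p,j}$ tend to zero, and we discard this prime. After that, $I_K>0$ for all $K\ne0$.

Fix $\lambda>0$. Choose $C_p$ so that a fraction $(1-\lambda)\alpha_{p,j}+o(1)$ of its coefficients
range over the subgroup of order $p^j$. The array code is transitive and has
$R_K\le(1-\lambda)I_K+o(1)$. Take the product of the partitions in Lemma~\ref{lem:split}, with $\ell=1$
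and $k=\lfloor n^{1/4}\rfloor$. It shows that the array code is $(2^{-k},o(1))$-split, because the
$p$-component is unconstrained across the other directions. Now apply
Proposition~\ref{prop:descent}.
\end{IEEEproof}

\subsection{Lattices}
Put $r=2\lfloor n^{1/8}\rfloor$ and $d'=\lfloor n/2+\sqrt n\ln n\rfloor$. Let
$\Lambda_n\subset{\mathbb R}^N$ be generated by the vectors $2^{e(S)-r/2}z^S$, where
\[
  e(S)=\begin{cases}0,&|S|\le n/2,\\ r,&n/2<|S|\le d',\\ r+n^2,&|S|>d'.\end{cases}
\]
The average of $e(S)$ is $r/2+o(1)$, so $\Lambda_n$ has covolume $2^{o(N)}$.

\begin{theorem}\label{thm:lattice}
{\sl Let $\zeta$ be a real random variable with a density. Suppose that $\EE|\zeta|^a<\infty$ for some
$a>0$, and that the differential entropy satisfies $h(\zeta)<0$. Then any point of $\Lambda_n$ can be
recovered from its sum with $N$ independent copies of $\zeta$, with block error probability tending
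to zero.}
\end{theorem}

\vspace*{.05in}
The decoder depends on the law of $\zeta$, but the lattice does not. The threshold is the best
possible: if $h(\zeta)>0$, every set of volume $2^{o(N)}$ has vanishing probability under the noise.
The proof is in the Appendix.

\section{Conclusion}
When the rows of $H_2^{\otimes n}$ are taken in order of weight, multilevel polarization over an
abelian $p$-group is governed by the finitely many entropies $H_K$. The corresponding group codes meet
the subgroup bound \eqref{eq:lower} on all symmetric channels at once.

We have not shown that the codes $\RM_G(d)$ themselves achieve the group capacity when $|G|$ has two
distinct prime factors, for example when $G=\ZZ_6$. The partitions of Lemma~\ref{lem:split} have low
degree in only one characteristic, which is why we used array codes in that case. Efficient decoding
also remains open.

\section*{Appendix}
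\emph{Proof of Theorem \ref{thm:lattice}:} Multiply the received vector by $2^{r/2}$ and round it
down. We obtain $\sum_Su_Sz^S+M_z$, where $u_S\in2^{e(S)}\ZZ$ and the $M_z$ are independent copies of
$M=\lfloor2^{r/2}\zeta\rfloor$. We decode in three stages.

First reduce modulo $q=2^r$. This gives the code $\RM_G(\lfloor n/2\rfloor)$ over $G=\ZZ_q$ on an
additive channel. Since $r=o(\sqrt n)$, we have $R_{G_k}=k/2+o(1)$ uniformly in $k$. Also
\begin{equation}\label{eq:digits}
  H_{G_k}=H(M\bmod2^r\,|\,M\bmod2^{r-k})\le H(\lfloor2^{k-r/2}\zeta\rfloor).
\end{equation}
The moment condition makes $H(\lfloor\zeta\rfloor)$ finite. It follows that
$H(\lfloor2^i\zeta\rfloor)-i$ decreases to $h(\zeta)$ as $i\to\infty$ \cite{ren}. Choose
$0<\delta<1/8$ and $i_0$ so that this difference is at most $-2\delta$ for $i\ge i_0$. There are three
ranges of $k$.
\begin{itemize}
\item If $r/2+i_0\le k\le r$, then \eqref{eq:digits} gives $H_{G_k}\le k-r/2-2\delta\le k/2-2\delta$.
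\item If $r/4<k<r/2+i_0$, then \eqref{eq:digits} gives $H_{G_k}=O(1)$.
\item If $1\le k\le r/4$, then $M\bmod2^{r-k}$ determines $M$ except with probability
$O(2^{-ar/4})$. Fano's inequality gives $H_{G_k}=o(1)$.
\end{itemize}
Thus $I_{G_k}-R_{G_k}\ge\delta$ for all $k\ge1$ when $n$ is large. Use Lemma~\ref{lem:split} with $7r$
polynomials of degree $\ell=1$. The code is $(q^{-7},14r^3/\sqrt n)$-split, and $r^3/\sqrt n\to0$. By
Proposition~\ref{prop:descent} with $\tau=\delta/2$, we recover the lattice vector modulo $q$ except with
probability
\[
   Nq^2\exp\big(-\tau^3q^2/(200(r+1))\big)\to0 .
\]

Next let $r\le j<r+n^2$, and suppose that the $u_S$, and hence the $M_z$, are known modulo $2^j$.
Subtract the vector whose coefficients are the least nonnegative residues of the $u_S$. Also subtract
the residues of the $M_z$ in $[-2^{j-1},2^{j-1})$. Then divide by $2^j$ and reduce modulo $2$. The
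result is a word of $\RM_{\ZZ_2}(d')$ sent over a binary symmetric channel. Its crossover probability is
at most $P(|M|\ge2^{r-1})=O(2^{-ar/2})$, so its capacity is $1-2^{-\Omega(n^{1/8})}$.

Apply Lemma~\ref{lem:split} to the group $\ZZ_2$ with $\ell=1$ and $k=\lfloor\sqrt n\rfloor$. The code
$C^+=\RM_{\ZZ_2}(d'+2k)$ has rate $1-\omega$, where $\omega\ge\exp(-O(\ln^2n))$. By part (ii) of that
lemma, our code is $(2^{-k},\eta)$-split with $R_{\ZZ_2}+\eta=1-\omega$. The capacity exceeds
$1-\omega/2$ for large $n$. Proposition~\ref{prop:descent} with $\tau=\omega/2$ therefore recovers the
next binary digit of every $u_S$, with error probability $\exp(-2^{(1-o(1))\sqrt n})$. The sum of these
probabilities over the $n^2$ values of $j$ tends to zero.

We now know the $M_z$ modulo $2^{r+n^2}$. Except with probability $O(N2^{-an^2})$, all of them are
smaller than $2^{r+n^2-1}$ in absolute value. They are then determined, and so is the lattice
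vector. \hfill$\blacksquare$

\end{document}
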